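# Optimal Concept Abduction in $\mathcal{ALN}$ over Fixed $\mathcal{ALCQI}$ TBoxes: A Linear-Time Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Concept Abduction asks for a hypothesis that turns a counteroffer into a full match for an offer. Di Noia, Di Sciascio, and Donini proved that, for $\mathcal{ALN}$ concepts and a fixed simple (acyclic) TBox, an irreducible hypothesis can be found in polynomial time.

We prove that, for $\mathcal{ALN}$ concepts and any fixed general $\mathcal{ALCQI}$ TBox, an $\mathcal{ALN}$ hypothesis of minimum length can be found in linear time. Within the same bound one can decide whether a subsumption-maximal hypothesis exists, and find a shortest one. The result extends to every fixed service with a first-order specification over conjunction and subsumption, including Concept Contraction. In contrast, with role inclusions, a transitive role, or a nominal, there are fixed TBoxes for which the existence of a hypothesis is NP-hard or coNP-hard.

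Finally, for simple TBoxes, and provided defined names are never negated, we compute a subsumption-maximal hypothesis in time polynomial in both the concepts and the unfolded TBox.

## 1. Introduction

A marketplace equipped with an ontology can do more than separate compatible advertisements from incompatible ones. Given an offer $D$ and a compatible counteroffer $C$, it can report what must still be assumed about $C$ for $D$ to be met. In Description Logics (DLs) this task is called Concept Abduction: find a concept $H$ such that, with respect to a TBox $\mathcal T$, the conjunction $C\sqcap H$ is satisfiable and subsumed by $D$.

Since $D$ itself qualifies, only minimal hypotheses are informative. Di Noia, Di Sciascio, and Donini (2007) consider three criteria. A hypothesis may be as short as possible, as weak as possible (subsumption-maximal), or merely free of redundant conjuncts (irreducible). Their main result on abduction, their Theorems 1 and 2, concerns the last criterion: in $\mathcal{ALN}$, for a fixed simple TBox, an irreducible solution is computable in time polynomial in $C$ and $D$. The TBox is fixed because advertisements change much faster than the ontology does.

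An irreducible solution, however, need be neither shortest nor weakest. Moreover, simple TBoxes exclude cycles, general inclusions and disjunction. We remove both limitations, and lower the running time. With offers and hypotheses in $\mathcal{ALN}$, we obtain:

- for every fixed general $\mathcal{ALCQI}$ TBox, linear-time algorithms that find a shortest solution, decide whether a subsumption-maximal solution exists, and find a shortest such solution (Theorem 2, our main result);
- the same bound, over the same TBoxes, for every fixed first-order specification in terms of conjunction and subsumption (Theorem 1), with applications to Concept Contraction and ranking;
- for simple TBoxes, when defined names are never negated, a direct algorithm for subsumption-maximal solutions that is polynomial in the unfolded TBox as well (Theorem 3);
- a proof that, unless P = NP, tractability for all fixed TBoxes is lost if role hierarchies, transitive roles or nominals are added to $\mathcal{ALC}$ (Theorem 4).

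The constants in the linear bounds come from an automaton construction. They depend on the TBox and can be very large.

Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 shows that subsumption can be recognized by a tree automaton. Section 5 treats abduction, and Section 6 contraction and ranking. Section 7 concludes.

## 2. Related Work on Concept Abduction

Concept Abduction is due to Di Noia, Di Sciascio, Donini, and Mongiello (2003). Colucci et al. (2004) gave tableau algorithms for $\mathcal{ALN}$, and proved that finding a shortest solution is NP-hard when the TBox is part of the input. Theorem 2 shows that this hardness disappears once the TBox is fixed. Other forms of DL abduction have been studied by Bienvenu (2008), Koopmann (2021), and Glimm, Kazakov, and Welt (2022). Shortest equivalent rewritings were studied by Baader, Küsters, and Molitor (2000).

Subsumption-maximal solutions are related to the difference operator of Teege (1994): if $C\sqcap D$ is satisfiable, every difference between $C\sqcap D$ and $C$ is such a solution. Léger, Rey, and Toumani (2007) gave a polynomial-time algorithm for difference in $\mathcal{ALN}$. We therefore claim no novelty for Theorem 3 when the TBox is empty or contains only definitions. What it adds is the treatment of inclusions and disjointness, where hypothesizing a name also commits one to its consequences.

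Colucci et al. (2010) proposed to specify non-standard services uniformly, by formulas with concept variables. They gave a calculus with a sufficient condition for termination. We borrow this idea. Our variables never occur below a role quantifier, so unification is not covered, but our procedure always terminates.

The closest work in method is by Baader, Fernández Gil, and Pensel (2018). They use automata on infinite trees for least common subsumers and difference in $\mathcal{FL}_0$ with general TBoxes. That logic has no negation, number restrictions or unsatisfiable concepts. Viewing concepts as sets of role words goes back to Nebel (1990) and, for $\mathcal{ALN}$, to Küsters (1998). Baader, Sertkaya, and Turhan (2007) combined a small concept language with an expressive background TBox.

Two general techniques are also borrowed: evaluating first-order formulas in automatic structures (Blumensath & Grädel, 2000), and optimizing over runs of a tree automaton (Arnborg, Lagergren, & Seese, 1991).

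## 3. Description Logics Basics

### 3.1 Concepts

We use the standard semantics. A *literal* is a concept name $A$ or its negation $\neg A$. An *atomic concept* is a literal or a number restriction $(\geq n\,R)$ or $(\leq n\,R)$, with $R$ a role name. $\mathcal{ALN}$ concepts are built from atomic concepts, $\top$ and $\bot$ by $\sqcap$ and $\forall R$.

Names are nonempty bit strings, and need not occur in the TBox. Numbers are written in binary. The *size* $\|C\|$ is the number of symbols in $C$. As in Di Noia et al. (2007), the *length* $|C|$ counts the atomic concepts in $C$.

For a role word $w=R_1\cdots R_k$, we write $\forall w.E$ for $\forall R_1.\cdots\forall R_k.E$, and similarly $\exists w.E$. A *particle* is a concept $\forall w.\alpha$, where $\alpha$ is atomic or $\bot$. Distributing $\forall$ over $\sqcap$ turns a concept into a conjunction of particles without increasing its length. We therefore identify $\mathcal{ALN}$ concepts with finite sets of particles, with $\top=\emptyset$. Then $Y\subseteq X$ says that $Y$ arises from $X$ by deleting conjuncts at any depth.

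Let $top(X)$ consist of the particles of $X$ with empty role word, and let $X_w=\{\forall v.\alpha \mid \forall wv.\alpha\in X\}$. Thus $X$ is the conjunction of $top(X)$ and the concepts $\forall R.X_R$. Let $num(X,R)$ be the set of natural numbers that satisfy all number restrictions on $R$ in $top(X)$.

A concept $X$ is *reduced* if each $top(X_w)$ has at most one at-least and one at-most restriction per role. Keeping only the strongest restrictions yields an equivalent reduced subset.

### 3.2 TBoxes

$\mathcal{ALCQI}$ concepts are built from concept names and $\top$ by $\neg$, $\sqcap$ and $(\geq n\,S.E)$, where $S$ is a role name or its inverse. A *general* TBox is a finite set of inclusions between such concepts. We write $\sqsubseteq_{\mathcal T}$ and $\equiv_{\mathcal T}$ for subsumption and equivalence in $\mathcal T$. Satisfiability is always meant with respect to $\mathcal T$.

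A *simple* TBox is an acyclic set of $\mathcal{ALN}$ definitions $A\equiv E$, inclusions $A\sqsubseteq E$, and groups of pairwise disjoint names below a common concept. Each name is on the left of at most one axiom, and defined names belong to no group. Every simple TBox can be read as a general one.

A *tree model* is a model of $\mathcal T$ whose domain is a finitely branching tree. Each edge has a single label $S$, a role name or an inverse, meaning that the pair (parent, child) is in $S$; we speak of an $S$-child. No other pairs are related.

We use two standard facts about $\mathcal{ALCQI}$ with general TBoxes (see Tobies, 2001). Satisfiability is decidable, and every satisfiable concept holds at the root of a tree model. The tree model is obtained by unravelling a model and keeping only enough children to witness the at-least restrictions.

### 3.3 Weak Monadic Second-Order Logic

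Let $\Gamma$ be a finite alphabet. Formulas of weak monadic second-order logic (WMSO) quantify over words in $\Gamma^*$ and over finite sets of words. They may use equality, membership, the empty word $\epsilon$, and the maps $x\mapsto xa$ for $a\in\Gamma$. For each regular language $L$, the relation $y\in xL$ is definable.

A finite prefix-closed subset of $\Gamma^*$, labelled with vectors in $\{0,1\}^r$, is a tree that marks $r$ finite sets. We use the following theorem of Thatcher and Wright (1968) and Doner (1970).

> From a WMSO formula $\psi$ with $r$ free set variables one can compute a deterministic bottom-up finite tree automaton that accepts a labelled tree if and only if the marked sets satisfy $\psi$.

The state at a node is a function of its label and of the states at its children. Missing children receive a fixed initial state.

## 4. Subsumption Using Tree Automata

Fix a general $\mathcal{ALCQI}$ TBox $\mathcal T$. We show that $\sqsubseteq_{\mathcal T}$ between $\mathcal{ALN}$ concepts is WMSO-definable, under a linear-size coding that accommodates arbitrarily many names and arbitrarily large numbers.

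### 4.1 Types

Let $cl$ consist of the subconcepts of $\mathcal T$ and their negations. The *type* of an element is the set of members of $cl$ that it satisfies. The set $Tp$ of types occurring in models of $\mathcal T$ is finite and computable. We also read a type as the conjunction of its members, and a set of types as their disjunction.

Call a node of a tree model *forward* if it is the root or an $R$-child for a role name $R$. For every role name $R$, the $R$-successors of a forward node are exactly its $R$-children, which are forward too. Hence the $\mathcal{ALN}$ concepts true at a forward node depend only on its concept names and on the subtrees attached to it by role names.

**Lemma 1** *Let $d$ be a forward node of a tree model, and let $e$ be the root of a tree model, with the same type as $d$. Each of the following operations yields a tree model in which all nodes keep their types:*

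1. *for all $R$ in some set of role names, replacing the subtrees at the $R$-children of $d$ by copies of those at the $R$-children of $e$;*
2. *changing, at $d$, concept names that do not occur in $\mathcal T$.*

*Proof.* Label every node with its former type. For each node and each role $S$, inverse or not, the multiset of labels of its $S$-successors equals that of an equally labelled node in one of the original models. By induction on the members of $cl$, each node satisfies exactly those in its label. Since the labels are in $Tp$, all axioms hold. □

We call the first operation *grafting*. For $t,s\in Tp$, $\Theta\subseteq Tp$ and a role name $R$, define

$$N(t,R,\Theta)=\{k\mid t\sqcap(=k\,R)\sqcap\forall R.\Theta\text{ is satisfiable}\},$$

$$N(t,R,\Theta,s)=\{k\mid t\sqcap(=k\,R)\sqcap\forall R.\Theta\sqcap\exists R.s\text{ is satisfiable}\}.$$

**Lemma 2** *Let $m\geq1$ bound the numbers in $cl$, and let $b=m|Tp|+1$. Each of the sets above contains either every $k\geq b$ or no $k\geq b$.*

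*Proof.* Take a tree model whose root witnesses some $k\geq b$. More than $m$ of its $R$-children share a type. Duplicate or delete the subtree at one of them. At least $m$ children of that type remain, so no threshold in $cl$ is crossed. All types are then preserved, by the induction of Lemma 1. The set of types of the $R$-children is also unchanged. Hence $k+1$ and $k-1$ belong to the set. □

By renaming, these sets are the same for all roles $R$ not occurring in $\mathcal T$. So there are finitely many of them, and each can be computed by testing $k=0,\dots,b$.

### 4.2 A Recursive Characterization

For $\mathcal{ALN}$ concepts $X,Y$, let $sat(X)$ be the set of types $t$ such that $t\sqcap X$ is satisfiable. Let $cex(X,Y)$ be the set of types $t$ such that $t\sqcap X\sqcap\neg Y$ is satisfiable. Then $X\sqsubseteq_{\mathcal T}Y$ if and only if $cex(X,Y)=\emptyset$.

**Lemma 3** *Let $t\in Tp$.*

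*(a) $t\in sat(X)$ if and only if $\bot\notin top(X)$, the set $top(X)\cup t$ contains no pair $A,\neg A$, and for every role name $R$,*
$$num(X,R)\cap N(t,R,sat(X_R))\neq\emptyset.$$

*(b) $t\in cex(X,Y)$ if and only if $t\in sat(X)$ and one of the following holds:*

1. *$\bot\in top(Y)$;*
2. *some literal in $top(Y)$ is not in $top(X)\cup t$;*
3. *for some $R$, $num(X,R)\cap N(t,R,sat(X_R))\not\subseteq num(Y,R)$;*
4. *for some $R$ and some $s\in cex(X_R,Y_R)$, $num(X,R)\cap N(t,R,sat(X_R),s)\neq\emptyset$.*

*Proof.* For necessity, take a tree model of $t\sqcap X$, or of $t\sqcap X\sqcap\neg Y$. The number of $R$-children of the root lies in the intersection in (a). In (b) the root violates a conjunct of $Y$. This is $\bot$, a literal, a number restriction, or some $\forall R.Y_R$, which gives the four cases.

For sufficiency, start from any tree model whose root has type $t$. For each of the finitely many roles $R$ occurring in $X$ or $Y$, choose a number $k_R$ as in (a). In Cases 3 and 4 the distinguished role occurs in $Y$, and for it we choose $k_R$ as that case provides.

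For each such $R$, graft at the root the $R$-subtrees of a tree model witnessing that $k_R$ is in the relevant set $N$. The root now has $k_R$ $R$-children, all with types in $sat(X_R)$. In Case 4, one child for the distinguished role has type $s$.

Next let $d$ be an $R$-child, of type $s'$, and take a tree model of $s'\sqcap X_R$. For one child of type $s$ in Case 4, take instead a tree model of $s\sqcap X_R\sqcap\neg Y_R$. Graft its subtrees at $d$ for all role names, and copy the concept names of its root to $d$. Now $d$ satisfies the same $\mathcal{ALN}$ concepts as that root.

Finally, set the names outside $\mathcal T$ at the root so that the literals of $top(X)$ hold and, in Case 2, the chosen literal fails. Literals over names of $\mathcal T$ already have the required values, which are given by $t$.

By Lemma 1 the result is a tree model. Its root satisfies $t\sqcap X$, and in Cases 1–4 it violates $Y$. □

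### 4.3 Coding Concepts as Trees

Let $\Gamma=\{0,1,/,\#,+,-,\bot,\geq,\leq,\mathsf l,\mathsf u\}$. For $w=R_1\cdots R_k$, let $\hat w$ be the word $R_1/\cdots R_k/$. The *code* $[X]$ of a reduced concept $X$ is the set of words contributed by its particles according to Table 1.

| particle | words |
|---|---|
| $\forall w.A$ | $\hat wA{+}$ |
| $\forall w.\neg A$ | $\hat wA{-}$ |
| $\forall w.\bot$ | $\hat w\bot$ |
| $\forall w.(\geq n\,R)$ | $\hat wR{\geq}$, and $\hat wR\#^i\mathsf l$ whenever bit $i$ of $n$ is 1 |
| $\forall w.(\leq n\,R)$ | $\hat wR{\leq}$, and $\hat wR\#^i\mathsf u$ whenever bit $i$ of $n$ is 1 |

Table 1: Coding of particles

The coding is injective. Being a code is WMSO-definable: every word must have one of the listed regular shapes, and a word for a bit must be accompanied by the corresponding word $\hat wR{\geq}$ or $\hat wR{\leq}$. The length $|X|$ is the number of words of $[X]$ ending in $+$, $-$, $\geq$ or $\leq$.

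Time bounds refer to a RAM with logarithmic word size. Given a concept $C$ in the usual notation, the prefix tree of the code of its reduced form has $O(\|C\|)$ nodes. It is built in linear time by traversing $C$ with a stack of current tree nodes, recording the strongest number restrictions on the way.

Our linear-time algorithms return their answers as such prefix trees. Printing an answer in the usual notation takes additional time proportional to the printed text.

**Lemma 4** *From $\mathcal T$ one can compute a WMSO formula $\sigma_{\mathcal T}$ that holds of two codes $[X],[Y]$ if and only if $X\sqsubseteq_{\mathcal T}Y$.*

*Proof.* For $t\in Tp$, let
$$U_t=\{\hat w\mid t\notin sat(X_w)\},\qquad V_t=\{\hat w\mid t\in cex(X_w,Y_w)\}.$$
These sets are finite, because $X_w=Y_w=\top$ for all but finitely many $w$. Lemma 3, applied to $X_w$ and $Y_w$, gives equivalences that determine whether $\hat w$ is in $U_t$ and $V_t$. They refer only to the two codes and to the memberships of the words $\hat wR/$.

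These equivalences are expressible in WMSO, uniformly in $\hat w$:

- Quantifying over a name amounts to quantifying over a word $y\in\hat w\{0,1\}^+$. The finitely many names of $\mathcal T$ are recognized by equality tests.
- The literals of $top(X_w)$ and $top(Y_w)$ are read at $y{+}$ and $y{-}$, and $\bot$ is read at $\hat w\bot$.
- For $y=\hat wR$, the sets $sat(X_{wR})$ and $cex(X_{wR},Y_{wR})$ are read from the memberships of $y/$. A finite case distinction thus selects the relevant set $N$.
- A number $k$ is represented in binary by a finite subset of $y\#^*$, and so can be quantified. It is compared with a bound stored in a code by inspecting the highest differing bit.
- By Lemma 2, $k\in N$ is a computable Boolean combination of comparisons of $k$ with constants.

No other family of finite sets of words $\hat w$ satisfies all the equivalences. Indeed, two such families agree on all sufficiently long role words, since neither contains them. They then agree everywhere, by downward induction on the number of roles in $w$.

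So $\sigma_{\mathcal T}$ can state that there are finite sets $U_t,V_t$ satisfying the equivalences, with $\epsilon$ in no $V_t$. □

## 5. Concept Abduction

We use the notions of Di Noia et al. (2007), except that the TBox may be written in a richer language than the concepts.

**Definition 1** *A* Concept Abduction Problem *(CAP) consists of a TBox $\mathcal T$ and satisfiable $\mathcal{ALN}$ concepts $C,D$. A* solution *is an $\mathcal{ALN}$ concept $H$ such that $C\sqcap H$ is satisfiable and $C\sqcap H\sqsubseteq_{\mathcal T}D$. It is* shortest *if no solution has smaller length,* maximal *if no solution strictly subsumes it, and* irreducible *if no proper subset of it is a solution.*

A CAP has a solution exactly when $C\sqcap D$ is satisfiable. The following examples show that irreducibility is weaker than the other criteria, and that maximal solutions may fail to exist.

**Example 1** Let $\mathcal T=\emptyset$, $C=\forall R.A$ and $D=(\leq0\,R)$. Then $D$ is an irreducible solution, but $\forall R.\neg A$ is a strictly weaker one.

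Next let $\mathcal T=\{B\sqsubseteq A\sqcap\forall R.B\}$, $C=\top$ and $D=\{\forall R^i.A\mid 0\leq i<n\}$. Then $D$ is an irreducible solution of length $n$, while $B$ is a solution of length 1.

**Example 2** Let $C=B$, $D=A$, and
$$\mathcal T=\{\top\sqsubseteq(=1\,R),\ \ A\sqsubseteq\forall R.A,\ \ B\sqsubseteq\forall R.B,\ \ B\sqcap\forall R.A\sqsubseteq A\}.$$
Each $H_k=\forall R^k.A$ is a solution, and $H_{k+1}$ strictly subsumes $H_k$.

Suppose a solution $H$ contained no particle $H_k$. Unravel a model of $B\sqcap H$ along role names, and remove $A$ from the whole $R$-path starting at the root. Then $\mathcal T$ still holds, and the root satisfies $B\sqcap H\sqcap\neg A$, a contradiction. So every solution is subsumed by some $H_k$, and none is maximal.

### 5.1 Optimal Solutions in General $\mathcal{ALCQI}$ TBoxes

We treat all the criteria at once.

**Definition 2** *A* specification *is a first-order formula $\varphi(\bar x,\bar y)$ whose variables range over reduced $\mathcal{ALN}$ concepts. Its atoms have the following forms:*

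- *$e\sqsubseteq e'$, where $e,e'$ are conjunctions of variables, $\top$ and $\bot$, interpreted by $\sqsubseteq_{\mathcal T}$;*
- *$z\subseteq z'$, for variables $z,z'$;*
- *"$z$ has a particle $\forall w.\lambda$ for some $w$", for a variable $z$ and a given literal $\lambda$.*

*An* answer *for the input $\bar C$ is a tuple $\bar H$ such that $\varphi(\bar C,\bar H)$ holds. Its* cost *is the total length of some prescribed components of $\bar H$ or, alternatively, their total number of particles.*

Given $\mathcal T$ and $\varphi$, we carry out three steps once, before any input is seen.

First, we translate $\varphi$ into WMSO, with all variables restricted to codes. The concepts $\top$ and $\bot$ have fixed codes. Up to $\equiv_{\mathcal T}$, a conjunction is the greatest lower bound of its conjuncts, so it can be replaced by a new variable described in terms of $\sqsubseteq$. Subsumption becomes $\sigma_{\mathcal T}$. The atom $z\subseteq z'$ says that every word of $[z]$ not coding a bit is in $[z']$, and that the number restrictions of $z$ have the same bits in both codes. The last kind of atom says that $[z]$ meets a regular language.

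Second, for each component that contributes to the cost, we add a free set variable. It is required to contain exactly the words of that component's code ending in $+,-,\geq,\leq$, and also those ending in $\bot$ if particles are counted. Let $\mathcal A$ be the automaton for the resulting formula. The *weight* of a label, or of a labelled tree, is its number of marks for these added variables.

Third, for each state $q$ we find a tree $\tau_q$ of minimum weight among the trees, possibly empty, that have no input marks and lead $\mathcal A$ to $q$. Let $c_0(q)$ be its weight, or $\infty$ if there is no such tree. The search is finite. If a node and a proper descendant have the same state, replacing the upper subtree by the lower one preserves the final state and does not increase the weight. So the height can be bounded by the number of states.

**Algorithm** *findOptimal*$(\bar C)$

**input:** reduced $\mathcal{ALN}$ concepts $\bar C$

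**output:** an answer of minimum cost, or "none"

1. Build the prefix tree $P$, with root $\epsilon$, of the codes of $\bar C$, and mark these codes on it.
2. **For each** $v\in P$, bottom-up, and **each** state $q$, compute
$$c(v,q)=\min\Big(weight(\ell)+\sum_{a\in\Gamma}c(va,q_a)\Big).$$
The minimum is over the labels $\ell$ agreeing with the input marks at $v$, and the tuples of states $(q_a)_{a\in\Gamma}$, from which $\mathcal A$ moves to $q$. For $va\notin P$, take $c(va,q_a)=c_0(q_a)$.
3. **If** $c(\epsilon,q)=\infty$ for every accepting state $q$, **return** "none".
4. Take an accepting state minimizing $c(\epsilon,q)$. Retrace the optimal choices downwards, attaching the trees $\tau_{q_a}$ outside $P$. **Return** the codes marked for $\bar y$.

**Theorem 1** *Fix a general $\mathcal{ALCQI}$ TBox and a specification with a cost. In time linear in the size of the input concepts, findOptimal decides whether an answer exists and, if so, returns one of minimum cost. The algorithm can be constructed effectively from the TBox and the specification.*

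*Proof.* Every answer can be marked on a finite tree containing $P$. By Lemma 4 and the translation above, the accepted trees that contain $P$ and carry exactly the given input marks represent precisely the answers. The weight of such a tree is the cost of its answer.

Subtrees rooted outside $P$ carry no input marks. Hence, by bottom-up induction, $c(v,q)$ is the least weight of a tree rooted at $v$ that extends the part of $P$ below $v$, has the given input marks, and leads to $q$. This proves correctness.

The tree $P$ has linearly many nodes. Each requires a bounded number of operations, on integers of linear magnitude, and receives at most $|\Gamma|$ attached trees of bounded size. Effectiveness follows from Lemma 4 and the three preparatory steps. □

**Theorem 2** *Fix a general $\mathcal{ALCQI}$ TBox $\mathcal T$. Given a CAP with $\mathcal{ALN}$ concepts $C,D$, each of the following can be done in time $O(\|C\|+\|D\|)$:*

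1. *deciding whether a solution exists and, if so, finding one that is both shortest and irreducible;*
2. *deciding whether a maximal solution exists and, if so, finding one that is irreducible and has minimum length among the maximal solutions.*

*Proof.* Reduce $C$ and $D$, and consider the following formulas with input variables $c,d$:

$$
\begin{aligned}
sol(h)&:=\neg(c\sqcap h\sqsubseteq\bot)\wedge(c\sqcap h\sqsubseteq d),\\
irr(h)&:=sol(h)\wedge\forall g\,\big(g\subseteq h\wedge sol(g)\rightarrow h\subseteq g\big),\\
max(h)&:=sol(h)\wedge\forall g\,\big(h\sqsubseteq g\wedge sol(g)\rightarrow g\sqsubseteq h\big).
\end{aligned}
$$

Every concept has an equivalent reduced subset, and subsets of reduced concepts are reduced. So these formulas express the notions of Definition 1.

Every solution $H$ contains a reduced irreducible solution $H'$. We have $|H'|\leq|H|$ and $H\sqsubseteq_{\mathcal T}H'$. If $H$ is maximal, then $H'\equiv_{\mathcal T}H$, so $H'$ is maximal too. Requiring irreducibility therefore changes neither existence nor minimum length. Now apply Theorem 1 to $irr(h)$ and to $irr(h)\wedge max(h)$, with cost $|h|$. □

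**Remark 1** The optimum is taken over all $\mathcal{ALN}$ concepts, with no bound on depth, numbers or vocabulary. If a fixed finite set of literals is to be excluded from hypotheses, such as the negations of defined names, one adds this condition to $sol$ using the third kind of atom.

### 5.2 Maximal Solutions in Simple $\mathcal{ALN}$ TBoxes

For simple TBoxes, maximal solutions can be found without the automaton. In this subsection *defined names are never negated*, whether in $\mathcal T$, in $C$ and $D$, or in solutions. We drop the subscript $\mathcal T$.

Replace all defined names by their definitions. Express disjointness by adding, to the inclusion for each member of a group, the negations of the other members. What remains is one inclusion $A\sqsubseteq E_A$ per name, possibly with $E_A=\top$, and no cycle through unnegated occurrences. We always write $(\leq0\,R)$ as $\forall R.\bot$ and omit $(\geq0\,R)$.

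Call $X$ *closed* if, whenever $\forall w.A\in X$, all particles of $\forall w.E_A$ are in $X$. The least closed superset $X^*$ is the unfolding of $X$, and is equivalent to $X$. If $X$ and $Y$ are closed, so are $X\cup Y$ and $X_R$. Let $\|\mathcal T^*\|$ be the size of $\mathcal T$ together with the unfoldings of all its names.

A concept $X$ has a *clash* if $top(X)$ contains one of the following:

- $\bot$, or a pair $A,\neg A$;
- $(\geq n\,R)$ and $(\leq m\,R)$ with $n>m$;
- an at-least restriction on a role $R$ such that $X_R$ is unsatisfiable.

Any concept with a clash is unsatisfiable. The next lemma is a version of the usual structural characterization of subsumption.

**Lemma 5** *Let $X$ be closed and without a clash. Then:*

*(a) $X$ is satisfiable.*

*(b) $X\sqsubseteq\forall R.E$ if and only if $X_R\sqsubseteq E$.*

*(c) Let $\alpha$ be a name, an at-least restriction, or an at-most restriction on a role $R$ with $X_R$ satisfiable. Then $X\sqsubseteq\alpha$ if and only if $top(X)$ contains $\alpha$, or a number restriction of the same kind and role with a stronger bound.*

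*Proof.* For each role $R$, put $k_R=\min num(X,R)$. Since there is no clash, this is defined, and it is 0 if $X_R$ is unsatisfiable. Take $k_R$ disjoint models of $\mathcal T$, each with a distinguished instance of $X_R$. Add a new element $d$ that has these instances as its $R$-successors, and belongs to exactly the names in $top(X)$. Then $d$ satisfies $X$. Since $X$ is closed, $d$ also satisfies the inclusions, and the other elements are unaffected. This proves (a).

The "if" parts of (b) and (c) are immediate. For (b), suppose that $X_R\sqcap\neg E$ is satisfiable. Repeat the construction with $\max(1,k_R)$ instances of this concept, which is allowed because all at-most bounds are positive.

For (c), suppose that $top(X)$ has no member as described. If $\alpha$ is a name or an at-least restriction, $d$ already violates it. If $\alpha=(\leq n\,R)$, then $num(X,R)$ contains a number greater than $n$, which we use as $k_R$. □

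Subsumption is thus decidable in time polynomial in the concepts and $\|\mathcal T^*\|$, one particle at a time. For satisfiable closed $X$, only two cases are not covered by the lemma. First, $X\sqsubseteq\neg A$ holds exactly when $X\cup A^*$ is unsatisfiable. Second, $X\sqsubseteq(\leq n\,R)$ holds whenever $X_R$ is unsatisfiable.

As Example 1 shows, a maximal hypothesis may have to contradict a part of $C$. We list the ways of doing so. For closed $C$, let $Ref(C)=\{\top\}$ if $C$ is unsatisfiable. Otherwise $Ref(C)$ consists of:

- $\bot$, and the complement of each $\alpha\in top(C)$, written in $\mathcal{ALN}$;
- $\forall R.F$ for $F\in Ref(C_R)$, if $top(C)$ has an at-least restriction on $R$;
- $(\geq1\,R)\sqcap\forall R.F$ for $F\in Ref(C_R)$, if it has none and $C_R\neq\emptyset$.

This list is computable in polynomial time.

**Lemma 6** *For closed $C$ and any $\mathcal{ALN}$ concept $X$, the conjunction $C\sqcap X$ is unsatisfiable if and only if $X\sqsubseteq F$ for some $F\in Ref(C)$.*

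*Proof.* We use induction on the size of $C$. Each member of $Ref(C)$ is inconsistent with $C$, directly or by the inductive hypothesis.

For the converse, we may assume that $C$ and $X$ are satisfiable and that $X$ is closed. By Lemma 5, $C\cup X$ has a clash. If it is between two atomic concepts, one lies in $C$ and the other in $X$. Then $X$ implies the complement of the former.

Otherwise $top(C\cup X)$ has an at-least restriction on some $R$, and $C_R\cup X_R$ is unsatisfiable. One of the last two items applies to $R$, since otherwise $X$ alone would have a clash. By induction, $X_R\sqsubseteq F$ for some $F\in Ref(C_R)$, so $X\sqsubseteq\forall R.F$. If $top(C)$ has no at-least restriction on $R$, then $top(X)$ has one, and $X\sqsubseteq(\geq1\,R)$ too. □

In the following algorithm, $K$ is the concept to be recovered by conjoining a hypothesis to $C$. The argument $B$ records the consequences of hypotheses made at smaller depth. A *candidate* for $(C,K,B)$ is a concept $X$ with
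$$K\sqsubseteq X\sqsubseteq B\qquad\text{and}\qquad C\sqcap X\sqsubseteq K.$$
We write $X^+$ for $X$ without the negated names in $top(X)$.

**Algorithm** *findMaximal*$(C,K,B)$

**input:** closed concepts with $C\subseteq K$ and $B\subseteq K$

**output:** a subsumption-maximal candidate

1. **If** $K$ is unsatisfiable, **return** a subsumption-maximal member of $\{B\sqcap F\mid F\in Ref(C)\}$.
2. Let $M=\{\alpha\in top(K)\mid C\not\sqsubseteq\alpha\}$.
3. Delete from $M$ the at-most restrictions on roles $R$ with $K_R$ unsatisfiable, and the negated names that subsume $K^+$.
4. Let $L=(B\cup M)^*$.
5. **For each** $R$ with $K_R\neq\emptyset$, let $H^R=$ *findMaximal*$(C_R,K_R,L_R)$.
6. **Return** the conjunction $H$ of $L$ and all concepts $\forall R.H^R$.

**Theorem 3** *Let $\mathcal T$ be a simple TBox, and assume that defined names are never negated. Every solvable CAP has a solution that is both maximal and irreducible, and one can be found in time polynomial in $\|C\|+\|D\|+\|\mathcal T^*\|$.*

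*Proof.* We first show that *findMaximal* returns a maximal candidate, by induction on the depth of $K$. Since $K$ is closed, $L\subseteq K$, so the recursive calls are legal.

If $K$ is unsatisfiable, Lemma 6 says that the candidates are exactly the concepts subsumed by some $B\sqcap F$. Step 1 is then correct.

Now let $K$ be satisfiable, let $X$ be any closed candidate, and put $Z=C\cup X$. Then $Z\equiv K$. In particular $X$ and $Z$ are satisfiable, and $Z_R\equiv K_R$ for all $R$ by Lemma 5(b).

(i) *$X\sqsubseteq L$.* We must show $X\sqsubseteq\alpha$ for each $\alpha\in M$. It suffices to find a member of $top(Z)$ that implies $\alpha$: it cannot lie in $C$, by Step 2, so it lies in $X$. If $\alpha$ is not a negated name, Lemma 5(c) provides such a member.

Let $\alpha=\neg A$. We claim that $K^+\sqsubseteq Z^+$. Indeed, $K^+$ implies every $\forall R.Z_R$, and hence the at-most restrictions on roles with $K_R$ unsatisfiable. It implies the other members of $top(Z^+)$ by Lemma 5(c), applied to $K$.

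By Step 3, $K^+\sqcap A$ is satisfiable. So $Z^+\cup A^*$ is satisfiable and has no clash. On the other hand, $Z\cup A^*$ is closed and unsatisfiable, so it has a clash. This must be a pair $A',\neg A'$ with $\neg A'\in top(Z)$. As $Z$ is satisfiable, $A'\in top(A^*)$. Thus $A\sqsubseteq A'$, and $\neg A'$ is the required member.

(ii) *$X_R$ is a candidate for $(C_R,K_R,L_R)$.* Apply Lemma 5(b) to the three subsumptions $K\sqsubseteq X$, $X\sqsubseteq L$ and $Z\sqsubseteq K$.

(iii) *$H$ is a candidate.* We have $K\sqsubseteq L\sqsubseteq B$ and, by induction, $K_R\sqsubseteq H^R$. Hence $K\sqsubseteq H\sqsubseteq B$. Also by induction, $C\sqcap H$ implies every $\forall R.K_R$, and with it the at-most restrictions deleted in Step 3. Each remaining member of $top(K^+)$ follows from $C$ or lies in $M$. So $C\sqcap H\sqsubseteq K^+$. Each negated name in $top(K)$ follows from $C$, follows from $K^+$, or lies in $M$. So $C\sqcap H\sqsubseteq K$.

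(iv) *If $H\sqsubseteq X$, then $X\sqsubseteq H$.* The concept $H^*$ is satisfiable by (iii). For each role of Step 5, $(H^*)_R=L_R\cup(H^R)^*$, which is equivalent to $H^R$ because $H^R\sqsubseteq L_R$. Lemma 5(b) therefore gives $H^R\sqsubseteq X_R$. By (ii) and the maximality of $H^R$, we get $X_R\sqsubseteq H^R$. Together with (i), this yields $X\sqsubseteq H$, and completes the induction.

Given a solvable CAP, let $K=C^*\cup D^*$, and let $H$ be returned by *findMaximal*$(C^*,K,\emptyset)$. Then $C\sqcap H\equiv C\sqcap D$, so $H$ is a solution. Any solution $X$ that subsumes $H$ satisfies $K\sqsubseteq X$ and $C\sqcap X\sqsubseteq K$. It is thus a candidate, and so equivalent to $H$. Hence $H$ is maximal. Deleting particles one at a time, as long as a solution remains, gives an equivalent irreducible solution.

There is at most one call for each prefix $w$ of a role word of $K$, and its arguments are subsets of $K_w$. Each call, and the final deletion phase, makes polynomially many subsumption tests on concepts of polynomial size. □

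### 5.3 Beyond $\mathcal{ALCQI}$

In a tree model, each element is reached from the root by at most one word of role names. Role inclusions, transitivity and nominals each destroy this property, and tractability is lost with it.

**Theorem 4** *There are fixed TBoxes for which deciding whether a CAP with $\mathcal{ALN}$ concepts has a solution is:*

1. *coNP-hard, with one $\mathcal{ALC}$ inclusion and two role inclusions;*
2. *coNP-hard, with one $\mathcal{ALC}$ inclusion and one transitive role;*
3. *NP-hard, with one inclusion of $\mathcal{ALC}$ extended by a single nominal.*

*Proof.* For (1) and (2) the concept inclusion is $A\sqsubseteq\exists u_0.A\sqcap\exists u_1.A$, with role words and role axioms as follows.

| case | $u_0$ | $u_1$ | $u_*$ | role axioms |
|---|---|---|---|---|
| 1 | $P$ | $Q$ | $U$ | $P\sqsubseteq U$, $Q\sqsubseteq U$ |
| 2 | $RSRRS$ | $RRSRS$ | $RSRS$ | $R$ is transitive |

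In every model, the endpoints of a $u_0$-path or a $u_1$-path are also joined by a $u_*$-path.

Build a model $\mathcal B$ as follows. The instances of $A$ are the strings $x\in\{0,1\}^*$. Join each $x$ to $xi$ by a fresh path labelled $u_i$, and close under the role axioms. In Case 2, closing only adds a shortcut across each factor $RR$. So in $\mathcal B$, starting from $x$, the word $u_i$ leads only to $xi$, and $u_*$ leads exactly to $x0$ and $x1$.

Take a CNF formula with $n$ variables and $m\geq1$ clauses. For a literal $\lambda$ that is true when variable $i$ has value $v$, let $w_\lambda=u_*^{i-1}u_vu_*^{n-i}$. With a new role $V$, put
$$C=\{A\}\cup\{\forall w_\lambda V^{j-1}.(\geq1\,V)\mid\lambda\text{ occurs in clause }j\},\qquad D=\forall u_*^nV^m.\bot.$$
The concept $C$ holds at the root of $\mathcal B$ once a $V$-chain of $m$ edges is attached to each $x\in\{0,1\}^n$. The concept $D$ holds at an isolated element outside $A$. So this is a CAP.

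Suppose that $v_1\cdots v_n$ satisfies the formula. From any instance of $C$, follow a path labelled $u_{v_1}\cdots u_{v_n}$. Its endpoint is reached by $u_*^n$, and by $w_\lambda$ for every true literal $\lambda$. By induction on $j\leq m$, a $V$-path of $j$ edges starts there. Hence $D$ fails, and $C\sqcap D$ is unsatisfiable.

Suppose instead that the formula is unsatisfiable. To each $x\in\{0,1\}^n$ in $\mathcal B$, attach a $V$-chain of $j-1$ edges, where $j$ is the first clause that $x$ falsifies. The root then satisfies $C\sqcap D$. So the CAP is solvable exactly when the formula is unsatisfiable.

For (3), use the inclusion $A\sqsubseteq\exists R_1.\{o\}\sqcup\exists R_2.\{o\}\sqcup\exists R_3.\{o\}$. Take a formula with clauses $\lambda_{j1}\vee\lambda_{j2}\vee\lambda_{j3}$, for $1\leq j\leq m$, and read its variables as concept names other than $A$. Let $C$ be the conjunction of all $\forall V^{j-1}.(A\sqcap(\geq1\,V))$, and $D$ the conjunction of all $\forall V^{j-1}R_i.\lambda_{ji}$. Both are satisfiable.

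An instance of $C\sqcap D$ starts a $V$-path whose $j$-th element has some $R_i$-edge to $o$. Hence $o$ satisfies a literal of every clause. Conversely, label $o$ with a satisfying assignment. Take a separate $V$-chain of $m$ edges whose first $m$ elements are in $A$, and link its $j$-th element to $o$ by one role $R_i$ such that $\lambda_{ji}$ is true. The first element of the chain satisfies $C\sqcap D$. □

Theorems 2 and 4 together give a classification.

**Corollary 1** *Assume P $\neq$ NP. Let $\mathcal L$ extend $\mathcal{ALC}$ by any selection of qualified number restrictions, inverse roles, role hierarchies, transitive roles and nominals. CAPs with $\mathcal{ALN}$ concepts are solvable in polynomial time for every fixed $\mathcal L$-TBox if and only if $\mathcal L$ is contained in $\mathcal{ALCQI}$. In that case shortest solutions can be found in linear time.*

## 6. Concept Contraction and Ranking

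When $C$ conflicts with $D$, Concept Contraction splits $C$ into a part $G$ to give up and a part $K$ to keep. A solution is a pair of $\mathcal{ALN}$ concepts with $C\equiv_{\mathcal T}G\sqcap K$ and $K\sqcap D$ satisfiable. Di Noia et al. (2007) compute a particular kind of irreducible solution, after unfolding and discarding a simple TBox.

**Corollary 2** *Fix a general $\mathcal{ALCQI}$ TBox. Given satisfiable $\mathcal{ALN}$ concepts $C,D$, a contraction $\langle G,K\rangle$ with $|G|$ minimum can be found in linear time. Within the same bound one can decide whether some contraction has a subsumption-maximal $G$, or a subsumption-minimal $K$, and find one if so.*

*Proof.* Contractions are specified by
$$(c\sqsubseteq g\sqcap k)\wedge(g\sqcap k\sqsubseteq c)\wedge\neg(k\sqcap d\sqsubseteq\bot).$$
Maximality of $g$ and minimality of $k$ are expressed as in the proof of Theorem 2. Apply Theorem 1 with cost $|g|$. □

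**Remark 2** Di Noia et al. (2007, Remark 1) ask whether minimal rewriting can be made to keep a given conjunct unchanged. For $\mathcal{ALN}$ concepts and a fixed $\mathcal{ALCQI}$ TBox, Theorem 1 does this in linear time, by minimizing $|h|$ subject to $c\sqcap h\equiv c\sqcap d$.

We turn to the ranking of compatible counteroffers. A hypothesis for one counteroffer may contradict a more specific one, so we admit only hypotheses that the offer itself implies.

**Definition 3** *The penalty $p(C,D,\mathcal T)$ is the least number of particles in an $\mathcal{ALN}$ concept $H$ with $D\sqsubseteq_{\mathcal T}H$ and $C\sqcap H\sqsubseteq_{\mathcal T}D$.*

The choice $H=D$ is always admissible. If $C\sqcap D$ is satisfiable, every admissible $H$ solves the CAP. This function differs from the penalty of Di Noia et al. (2007), which counts unfolded conjuncts. It has the three properties they require for potential matches, and it is defined for general TBoxes.

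**Proposition 1** *The function $p$ is non-symmetric, is invariant under replacing $C$ or $D$ by an equivalent concept, and satisfies $p(C_1,D,\mathcal T)\leq p(C_2,D,\mathcal T)$ whenever $C_1\sqsubseteq_{\mathcal T}C_2$. It is zero exactly when $C\sqsubseteq_{\mathcal T}D$. For a fixed $\mathcal{ALCQI}$ TBox it is computable in linear time, together with a witness $H$.*

*Proof.* We have $p(A,\top,\emptyset)=0$ and $p(\top,A,\emptyset)=1$. The conditions on $H$ are semantic, which gives invariance. If $C_1\sqsubseteq_{\mathcal T}C_2$, every $H$ admissible for $C_2$ is admissible for $C_1$. The only concept without particles is $\top$, and it is admissible exactly when $C\sqsubseteq_{\mathcal T}D$. The last claim is an instance of Theorem 1. □

## 7. Conclusion

For $\mathcal{ALN}$ advertisements over a fixed $\mathcal{ALCQI}$ ontology, shortest hypotheses can be found in linear time, and so can subsumption-maximal ones whenever they exist. This strengthens the result of Di Noia et al. (2007) in the minimality criterion, the class of TBoxes, and the running time. Unless P = NP, it does not extend to role hierarchies, transitive roles or nominals.

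We have not optimized the dependence of the automaton on the TBox, and make no claim that it is practical to build. For shortest solutions, the hardness result of Colucci et al. (2004) rules out an algorithm polynomial in the TBox as well, unless P = NP. Determining the exact dependence for general TBoxes is left open.
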